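# Triple Jump EM: Short Proofs of the Acceleration Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang, Yang, and Hsu (2007) justify their TJ²aEM algorithm by comparing the local convergence rates of several extrapolated EM algorithms. Their two main propositions give conditions under which TJpEM improves on TJEM and TJ²pEM improves on TJpEM. The original proofs tabulate where certain quadratics attain their largest absolute values. This paper proves both propositions in a few lines without locating any maximum, the second under weaker hypotheses. A third comparison, on alternating learning rates, is false as originally asserted. We determine exactly when its worst-case form holds.

**Key words:** EM Algorithm, Triple Jump Extrapolation, Double Extrapolation, Spectral Radius

## 1 Introduction

The EM algorithm (Dempster et al., 1977) computes maximum likelihood estimates by a fixed-point iteration, which is slow when its Jacobian has an eigenvalue near one. Bauer et al. (1997) studied *parameterized EM* (pEM), in which each step is stretched by a learning rate $\eta$, and Salakhutdinov and Roweis (2003) let this rate vary. Another remedy is to estimate the dominant eigenvalue and jump to the limit that the estimate predicts. For linear iterations this is Lyusternik's acceleration (see Marek and Zítko, 1977). For EM it is the *triple jump* method, TJEM (Huang et al., 2005).

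Huang et al. (2007), abbreviated HYH below, combined these ideas in three stages. TJpEM runs the triple jump on pEM, TJ²pEM extrapolates across two pEM steps at once, and TJ²aEM varies the learning rate of TJ²pEM. Their main theorem, Proposition 4, justifies the first stage, and its companion, Proposition 5, justifies the second. A calculation in their Section 6.2 is offered for the third.

The only proofs of the two propositions that we know are the original ones. The first builds a four-case table for the maximum of a quadratic, with thresholds involving $(1\pm\sqrt2)/2$, and then makes three separate comparisons. The second uses that table, builds another four-case table, and then treats two situations.

This paper removes the tables. For the first proposition, the eigenvalues of the two algorithms share a factor independent of $\eta$, so only two linear factors have to be compared. HYH make this cancellation at the ends of the spectrum, after locating the maximum. Making it first, at every point, leaves nothing to locate. For the second proposition, one square fits between the two quantities being compared, and the proof is a single chain of inequalities.

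Measuring an iteration by the maximum of a polynomial on an interval is classical, as is the benefit of unequal step sizes (Young, 1953; see Altschuler and Parrilo, 2026). Lepage-Saucier (2021) uses error polynomials for related extrapolation methods. The eigenvalue formulas are due to HYH, as are the estimate behind the constant $1/4$ and the auxiliary ratio $\gamma_\eta/(1+\gamma_\eta)$. We rederive everything that we use.

Section 2 sets up the model. Sections 3 and 4 state the two main theorems, and Section 5 corrects the third comparison. Section 6 concludes. The notation and all proofs follow the references.

## 2 Extrapolation near a Fixed Point

### 2.1 The Mappings

Let the EM mapping $M$ be differentiable at a fixed point $\theta^*$, with Jacobian $J$. As in HYH, the eigenvalues of $J$ are assumed to lie in $[0,1)$. Let $S=[\lambda_{min},\lambda_{max}]$ be the interval that they span. For $\eta>0$, put

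$$M_\eta(\theta)=\theta+\eta(M(\theta)-\theta),\qquad \lambda_\eta=1-\eta(1-\lambda).$$

The values of $\lambda_\eta$ at the ends of $S$ are written $\lambda_{\eta min}$ and $\lambda_{\eta max}$.

Let $\gamma\in(0,1)$ be the estimate of $\lambda_{max}$. We work in the local model of HYH: the estimate is held fixed when differentiating, and the corresponding estimate for pEM is $\gamma_\eta=1-\eta(1-\gamma)$. Extrapolating a mapping $T$ with an estimate $c\ne1$ gives

$$E_c[T](\theta)=\theta+\frac{T(\theta)-\theta}{1-c}.$$

One cycle of TJpEM is $E_{\gamma_\eta}[M_\eta]\circ M_\eta$, and TJEM is the case $\eta=1$. One cycle of TJ²pEM, for $|\gamma_\eta|<1$, is $E_{\gamma_\eta^2}[M_\eta\circ M_\eta]$. Each cycle evaluates $M$ twice.

### 2.2 Rates of Convergence

**Lemma 1.** *The Jacobians of TJpEM and TJ²pEM at $\theta^*$ are $F_\eta(J)$ and $G_\eta(J)$, respectively, where*

$$F_\eta(\lambda)=\lambda_\eta\,\frac{\lambda_\eta-\gamma_\eta}{1-\gamma_\eta}=\lambda_\eta\,\frac{\lambda-\gamma}{1-\gamma},\qquad G_\eta(\lambda)=\frac{\lambda_\eta^2-\gamma_\eta^2}{1-\gamma_\eta^2}.\tag{1}$$

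For a polynomial $P$, the spectral radius $\rho(P(J))$ is the largest value of $|P|$ at an eigenvalue of $J$. Its worst case over all spectra spanning $S$ is

$$\|P\|=\max_{\lambda\in S}|P(\lambda)|.$$

HYH denote this quantity by $\sup\rho$. In the proofs of their propositions, "can converge faster" means that it is strictly smaller.

## 3 TJpEM: Comparison through a Common Factor

### 3.1 Convergence of TJpEM

**Theorem 1** (HYH, Proposition 4). *Suppose that $\gamma\le2\lambda_{max}$ and $S\ne\{\gamma\}$. If*

$$1<\eta<\frac{1+\gamma/4}{1-\lambda_{min}},$$

*then $\|F_\eta\|<\|F_1\|$.*

HYH display only the upper bound on $\eta$, but the other conditions are implicit in their proof. That proof uses $\eta>1$. It also uses $|F_1(\gamma/2)|\le\|F_1\|$, which fails if $\gamma>2\lambda_{max}$ or $S=\{\gamma\}$. Their Equation (23) could instead be read as defining $\sup\rho$ by three values of the quadratic. A remark in Section 8 covers that reading, with neither condition on $S$.

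### 3.2 Role of the Hypotheses

If $\eta=1$ or $S=\{\gamma\}$, the two norms are equal. Next, take $\lambda_{min}=0$ and $\lambda_{max}\le\gamma$. For $\eta>1$,

$$|F_\eta(0)|=\frac{(\eta-1)\gamma}{1-\gamma},\qquad \|F_1\|\le\frac{\gamma^2}{4(1-\gamma)}.$$

The conclusion fails at $\eta=1+\gamma/4$, so the constant $1/4$ is optimal. If $\gamma>2\lambda_{max}$, the inequality on the right is strict, and the conclusion already fails for slightly smaller $\eta$.

The worst-case formulation is also needed. If $J$ has only the eigenvalues $0$ and $\gamma$, the spectral radius of TJEM is zero and cannot be improved.

## 4 TJ²pEM: Comparison through a Single Square

### 4.1 Convergence of TJ²pEM

**Theorem 2.** *Suppose that $0<\gamma_\eta<1$ and*

$$\lambda_{\eta min}\le-\frac{\gamma_\eta}{1+\gamma_\eta},\qquad \lambda_{\eta max}\le\sqrt2\,\gamma_\eta.$$

*Then $\|G_\eta\|<F_\eta(\lambda_{min})$. Consequently,*

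$$\rho(G_\eta(J))\le\|G_\eta\|<\rho(F_\eta(J))\le\|F_\eta\|.$$

Proposition 5 of HYH concludes that $\|G_\eta\|<\|F_\eta\|$ from

$$\lambda_{\eta min}<-\frac12,\qquad \lambda_{\eta max}\le\frac{1+\sqrt2}{2}\,\gamma_\eta,$$

with $0<\gamma_\eta<1$ implicit in its proof. It follows from Theorem 2 because $\gamma_\eta/(1+\gamma_\eta)<1/2$ and $(1+\sqrt2)/2<\sqrt2$. Like that proposition, Theorem 2 orders the two rates without asserting that either is below one.

### 4.2 Double Extrapolation as a Change of Learning Rate

Factoring the difference of squares in Equation (1) gives

$$G_\eta(\lambda)=\frac{\lambda_\eta+\gamma_\eta}{1+\gamma_\eta}\cdot\frac{\lambda-\gamma}{1-\gamma}=\bigl(1-s(1-\lambda)\bigr)\frac{\lambda-\gamma}{1-\gamma}=F_s(\lambda),\qquad s=\frac{\eta}{1+\gamma_\eta}.\tag{2}$$

Thus TJ²pEM has exactly the Jacobian of TJpEM at the rate $s$, which is smaller than $\eta$ when $\gamma_\eta>0$. This explains why it tolerates a large $\eta$. We use Equation (2) only for the next section.

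## 5 TJ²aEM: When Alternating Rates Helps

### 5.1 A Counterexample

Section 6.2 of HYH takes the exact estimate $\gamma=\lambda_{max}$ and alternates the rates $\eta^*\pm\Delta$, where $0<\Delta<1$ and

$$p=1-\lambda_{max},\qquad q=1-\lambda_{min},\qquad \eta^*=\frac2{p+q}.$$

Two cycles then have the Jacobian $P_\Delta(J)$, with $P_\Delta=G_{\eta^*+\Delta}\,G_{\eta^*-\Delta}$. It is asserted there that $|P_\Delta|\le G_{\eta^*}^2$ at each eigenvalue, and hence that alternation lowers the spectral radius.

The calculation drops an absolute value, and the assertion is false. Let the eigenvalues be $0$ and $1/2$, so that $\eta^*=4/3$, and let $\Delta=1/3$. Then

$$P_\Delta(0)=G_{5/3}(0)\,G_1(0)=\frac37\cdot\Bigl(-\frac13\Bigr)=-\frac17,$$

whereas $\rho(G_{\eta^*}(J))=0$ and $\|G_{\eta^*}\|^2=1/64$. Alternation is worse by both measures.

### 5.2 Convergence of TJ²aEM

The inequality does hold without the absolute value, and the worst-case rate improves for an explicit range of $\Delta$. Since $\eta^*>1$, the next result covers every $\Delta$ considered by HYH.

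**Proposition 1.** *Let $\lambda_{min}<\lambda_{max}=\gamma$ and $0<\Delta<\eta^*$.*

1. *$P_\Delta\le G_{\eta^*}^2$ on $S$, with equality only at $\lambda_{max}$, where both sides vanish.*
2. *$\|P_\Delta\|<\|G_{\eta^*}\|^2$ if and only if*

$$\Delta<\frac{\eta^*q(q-p)}{\sqrt{16q^2(p+q)^2+p^2(q-p)^2}}.\tag{3}$$

## 6 Conclusions

The three stages leading to TJ²aEM can each be analyzed directly:

- TJpEM is compared with TJEM by cancelling a common factor.
- TJ²pEM is compared with TJpEM by inserting one square.
- Alternating rates improves the worst case of TJ²pEM exactly under condition (3).

These are local results with the eigenvalue estimate held fixed, as in the original analysis. They use only the spectrum of $J$, so they apply to any differentiable fixed-point iteration whose Jacobian has its eigenvalues in $[0,1)$.

## 7 Notation

| Symbol | Meaning |
|---|---|
| $J$, $S$ | Jacobian of EM at $\theta^*$, and the interval spanned by its eigenvalues |
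| $\eta$, $\gamma$ | Learning rate, and estimate of $\lambda_{max}$ |
| $\lambda_\eta$, $\gamma_\eta$ | $1-\eta(1-\lambda)$ and $1-\eta(1-\gamma)$ |
| $F_1$, $F_\eta$, $G_\eta$ | Polynomials for one cycle of TJEM, TJpEM, and TJ²pEM |
| $P_\Delta$ | Polynomial for two cycles of TJ²aEM |
| $\Vert P\Vert$ | Largest absolute value of $P$ on $S$ |

## 8 Proofs

*Proof.* (Lemma 1)

The mapping $M_\eta$ fixes $\theta^*$ and has Jacobian $I-\eta(I-J)$ there. If $T$ fixes $\theta^*$ with Jacobian $B$, then $E_c[T]$ fixes $\theta^*$ with Jacobian $(B-cI)/(1-c)$. The chain rule now gives $G_\eta$ and the first form of $F_\eta$. The second form follows from $\lambda_\eta-\gamma_\eta=\eta(\lambda-\gamma)$ and $1-\gamma_\eta=\eta(1-\gamma)$. □

*Proof.* (Theorem 1)

Let $\lambda\in S$ maximize $|F_\eta|$. Since $F_\eta(\gamma)=0$ and $S\ne\{\gamma\}$, we may take $\lambda\ne\gamma$. The two bounds on $\eta$ give

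$$-\gamma/4<\lambda_\eta<\lambda.$$

If $\lambda\ge\gamma/4$, then $|\lambda_\eta|<\lambda$, so $|F_\eta(\lambda)|<|F_1(\lambda)|$ by Equation (1).

If $\lambda<\gamma/4$, then $|\lambda_\eta|<\gamma/4$ and $|\lambda-\gamma|\le\gamma$, so

$$|F_\eta(\lambda)|<\frac{\gamma^2}{4(1-\gamma)}=|F_1(\gamma/2)|.$$

Here $\gamma/2\in S$, because $\lambda<\gamma/2\le\lambda_{max}$. □

*Proof.* (Theorem 2)

Write $g=\gamma_\eta$, $u=-\lambda_{\eta min}>0$, and $w=\max\{u,g\}$. The first hypothesis gives $(1+g)u\ge w$, and clearly $u+g>w$. For $\lambda\in S$ we have $-u\le\lambda_\eta\le\sqrt2\,g$, so $-g^2\le\lambda_\eta^2-g^2\le w^2$. Therefore

$$(1-g^2)\,|G_\eta(\lambda)|=|\lambda_\eta^2-g^2|\le w^2<(1+g)\,u\,(u+g)=(1-g^2)\,F_\eta(\lambda_{min}).$$

The consequence follows because $F_\eta(\lambda_{min})$ is an eigenvalue of $F_\eta(J)$. □

*Remark.* (The other reading of Theorem 1)

Suppose that $\sup\rho$ is defined as the largest value of $|F_\eta|$ at the two ends of $S$ and at the vertex of the parabola, whether or not the vertex is in $S$. As in HYH, the vertex is counted only when $\gamma_\eta>0$.

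At either end $\lambda$, the two cases in the proof of Theorem 1 give $|F_\eta(\lambda)|<\max\{|F_1(\lambda)|,|F_1(\gamma/2)|\}$, and this is trivial if $\lambda=\gamma$. At the vertex, $\lambda_\eta=\gamma_\eta/2$. Hence $0<\lambda_\eta<\lambda<\gamma$, and $|F_\eta(\lambda)|<|F_1(\lambda)|\le|F_1(\gamma/2)|$. The strict comparison thus holds under this definition too, without either condition on $S$.

*Proof.* (Proposition 1)

Put $t=1-\lambda\in[p,q]$. Equation (2) becomes

$$G_\eta(\lambda)=\bigl(1-s(\eta)\,t\bigr)\Bigl(1-\frac tp\Bigr),\qquad s(\eta)=\frac{\eta}{2-\eta p}.$$

The rates $\eta^*\pm\Delta$ lie in $(0,2/p)$, where $s$ is positive, increasing, and strictly convex. Also $s(\eta^*)=1/q$. Writing $s_\pm=s(\eta^*\pm\Delta)$, we obtain $s_-<1/q<s_+$ and $s_++s_->2/q$.

For part 1, let $\alpha=1-s_+t$, $\beta=1-s_-t$, and $c=1-t/q$. Then $\beta>0$ and $\alpha+\beta<2c$, so

$$\alpha\beta<(2c-\beta)\beta\le c^2.$$

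Multiplying by $(1-t/p)^2$ proves part 1. In particular, $\max_S P_\Delta<\|G_{\eta^*}\|^2$.

For part 2, it remains to examine

$$-P_\Delta=(s_+t-1)(1-s_-t)\,(t/p-1)^2.$$

On $(p,q]$ this is positive exactly when $t>1/s_+$, which includes $t=q$. The product of the first two factors increases up to the midpoint of its roots $1/s_\pm$. That midpoint is at least $q$, because $1/s(\eta)=2/\eta-p$ is convex. The last factor also increases on $[p,q]$, so $-P_\Delta$ is largest at $t=q$.

Using $s_\pm q-1=\pm\Delta(p+q)/(\eta^*q\mp\Delta p)$, we find

$$\max_S(-P_\Delta)=\frac{(q-p)^2}{p^2}\cdot\frac{\Delta^2(p+q)^2}{(\eta^*q)^2-(\Delta p)^2},$$

where the denominator is positive. On the other hand,

$$\|G_{\eta^*}\|=\max_{p\le t\le q}\frac{(q-t)(t-p)}{pq}=\frac{(q-p)^2}{4pq}.$$

Hence $\|P_\Delta\|<\|G_{\eta^*}\|^2$ if and only if

$$16q^2(p+q)^2\Delta^2<(q-p)^2\bigl((\eta^*q)^2-(\Delta p)^2\bigr),$$

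which is condition (3). □
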